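# BLOCK TERM DECOMPOSITIONS WITH INDECOMPOSABLE CORES: UNIQUENESS AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer's Kruskal-type theorem for decompositions in $R$ rank-$(L,M,N)$ terms assumes generic cores. We study what remains of it when the cores, real or complex and all of one size, are only assumed to admit no further block-diagonalization. Call the nullity of a factor matrix, plus the amount by which its k′-rank falls short of $R$, its defect. We prove that the decomposition is essentially unique if the three defects sum to less than $R$. For every $R\ge 3$ we give a counterexample, with blocks that grow with $R$, in which they sum to $R$. Using expander graphs, we also construct counterexamples with any fixed, sufficiently large block size $(L,L,L)$, arbitrarily many terms, and defects summing to at most $(1+\varepsilon)R$. It follows that, for indecomposable rank-$(L,L,L)$ terms and large $L$, the coefficient 2 in Kruskal's condition has to be replaced by $3-\Theta(1/L)$.

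**Key words.** multilinear algebra, block term decomposition, Kruskal's condition, indecomposable tensor, expander graph

**AMS subject classifications.** 15A69, 05C48

## 1. Introduction

A decomposition of a tensor $\mathcal T\in\mathbb K^{I\times J\times K}$ in rank-$(L,M,N)$ terms, introduced by De Lathauwer [3], has the form

$$\mathcal T=\sum_{r=1}^R\mathcal T_r,\qquad \mathcal T_r=\mathcal D_r\bullet_1\mathbf A_r\bullet_2\mathbf B_r\bullet_3\mathbf C_r. \tag{1.1}$$

Theorem 5.5 of [3] extends Kruskal's theorem [9] to this setting. It gives essential uniqueness under the condition

$$k'_{\mathbf A}+k'_{\mathbf B}+k'_{\mathbf C}\ge 2R+2, \tag{1.2}$$

provided that the cores $\mathcal D_r$ are generic, that $N>L+M-2$, and that the first two factor matrices of the competing decomposition have maximal k′-rank.

Some assumption on the cores is needed. If they can be block-diagonalized further, their parts may be regrouped into new terms [3, Remark 5 and Example 1]. One might expect this to be the only obstruction, so that (1.2) would suffice for all cores that do not split. In this paper we show that this expectation is far from true, and we find a condition that does suffice.

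Define the *defect* of $\mathbf A=[\mathbf A_1\ \dots\ \mathbf A_R]$ by

$$\delta_{\mathbf A}=(LR-r_{\mathbf A})+(R-k'_{\mathbf A}),$$

and define $\delta_{\mathbf B}$, $\delta_{\mathbf C}$ in the same way, with $M$, $N$ in place of $L$. For decompositions (1.1) with indecomposable cores, our results are as follows.

(i) Theorem 4.3: the decomposition is essentially unique if

$$\delta_{\mathbf A}+\delta_{\mathbf B}+\delta_{\mathbf C}<R. \tag{1.3}$$

There is no constraint on $(L,M,N)$ or on the k′-ranks of the competitor, and no factor matrix needs to have full column rank.

(ii) Theorem 5.1: for every $R\ge3$ and suitable block sizes, uniqueness can fail when the defects sum to exactly $R$. In these examples the k′-ranks sum to $3R-1$.

(iii) Theorem 5.3 and Corollary 5.4: the failure persists when the blocks have a fixed, sufficiently large size and $R\to\infty$. The bound $R$ in (1.3) cannot then be replaced by $(1+\varepsilon)R$. For rank-$(L,L,L)$ terms with $L\ge600$, the optimal coefficient of $R$ in a condition of type (1.2) lies between $3-480/L$ and $3-1/(L+1)$.

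Subsection 1.1 fixes notation and subsection 1.2 reviews earlier work. Section 2 defines indecomposability and section 3 collects four lemmas. Uniqueness is proved in section 4, and the counterexamples are constructed in section 5.

### 1.1. Notation and basic definitions

We follow the notation of [3]. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The mode-$n$ product is written $\bullet_n$ and the outer product $\circ$. The rank and column space of $\mathbf A$ are $r_{\mathbf A}$ and $\operatorname{span}(\mathbf A)$. The *k′-rank* $k'_{\mathbf A}$ is the largest $k$ such that any $k$ of the submatrices $\mathbf A_r$ together have linearly independent columns.

The *mode-$n$ space* of a tensor is the span of its mode-$n$ vectors. A tensor is *rank-$(L,M,N)$* if these three spaces have dimensions $L,M,N$. An $L\times M\times N$ tensor with this property is called *full*.

We identify a tensor with the trilinear form $\mathcal T(\mathbf x,\mathbf y,\mathbf z)=\mathcal T\bullet_1\mathbf x^T\bullet_2\mathbf y^T\bullet_3\mathbf z^T$. We write $\mathbf x\perp\mathsf H$ if $\mathbf x^T\mathbf h=0$ for all $\mathbf h\in\mathsf H$. Throughout,

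$$\mathbf x_r=\mathbf A_r^T\mathbf x,\qquad \mathbf y_r=\mathbf B_r^T\mathbf y,\qquad \mathbf z_r=\mathbf C_r^T\mathbf z,$$

so that (1.1) reads $\mathcal T(\mathbf x,\mathbf y,\mathbf z)=\sum_r\mathcal D_r(\mathbf x_r,\mathbf y_r,\mathbf z_r)$. A property is *generic* if it holds outside a proper algebraic subset.

### 1.2. Earlier work

For rank-1 terms, Kruskal's inequality is sharp [4]. Conditions that use ranks along with, or instead of, k-ranks appear in [5, 10]. Deterministic conditions for rank-$(1,L_r,L_r)$ terms are given in [3, 6]. Blomenhofer and Lovitz [2] prove a sharp Kruskal theorem for sums of terms $\mathbf a\wedge\mathbf b\wedge\mathbf c$. These are block terms with one particular core, and the competing terms are required to be of the same kind.

For arbitrary cores, the results known to us assume that at least two factor matrices have full column rank; see [7]. If all three do, (1.1) is a direct sum. Uniqueness of indecomposable summands is then classical, and follows from the structure of an algebra called the centroid [8, 14]. This is the case of (1.3) in which all defects vanish.

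Our uniqueness proof uses the centroid and ends with an induction in the manner of Rhodes [12]. The first counterexample develops the regrouping idea of [3, Example 1]. The second borrows two ideas from coding theory: expander codes [13] and distance amplification by a second expander [1].

## 2. Decompositions in indecomposable terms

In (1.1) the cores are full $L\times M\times N$ tensors, and each $\mathbf A_r$, $\mathbf B_r$, $\mathbf C_r$ has full column rank.

DEFINITION 2.1. *A* splitting *of a tensor $\mathcal D$ is an expression $\mathcal D=\mathcal D'+\mathcal D''$ in which $\mathcal D'$ and $\mathcal D''$ are nonzero and their mode-$n$ spaces intersect trivially for $n=1,2,3$. A full tensor is* indecomposable *if it has no splitting over $\mathbb K$. A block term is indecomposable if its core is.*

Thus a core is indecomposable when no changes of basis turn it into $\operatorname{blockdiag}(\mathcal D',\mathcal D'')$. In suitable bases, every full tensor is block-diagonal with indecomposable blocks.

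DEFINITION 2.2. *An* alternative decomposition *of $\mathcal T$ is any expression*

$$\mathcal T=\sum_{s=1}^R\bar{\mathcal T}_s,\qquad \bar{\mathcal T}_s=\bar{\mathcal D}_s\bullet_1\bar{\mathbf A}_s\bullet_2\bar{\mathbf B}_s\bullet_3\bar{\mathbf C}_s, \tag{2.1}$$

*with $\bar{\mathcal D}_s\in\mathbb K^{L\times M\times N}$. Decomposition* (1.1) *is* essentially unique *if the terms of every alternative decomposition are $\mathcal T_1,\dots,\mathcal T_R$ in some order.*

No ranks are prescribed in (2.1), so Theorem 4.3 also excludes decompositions with fewer or smaller terms. In our counterexamples, on the other hand, all competing terms are exactly rank-$(L,M,N)$, as required in [3]. We write $\bar{\mathbf x}_s=\bar{\mathbf A}_s^T\mathbf x$, and likewise in the other modes.

## 3. Basic lemmas

The *centroid* of $\mathcal D$ is the vector space of triples of square matrices $(\mathbf F_1,\mathbf F_2,\mathbf F_3)$ that satisfy, identically,

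$$\mathcal D(\mathbf F_1\boldsymbol\xi,\boldsymbol\eta,\boldsymbol\zeta)=\mathcal D(\boldsymbol\xi,\mathbf F_2\boldsymbol\eta,\boldsymbol\zeta)=\mathcal D(\boldsymbol\xi,\boldsymbol\eta,\mathbf F_3\boldsymbol\zeta).$$

The first lemma is standard [8, 14]. We include its proof.

LEMMA 3.1. *Let $\mathcal D$ be indecomposable. If the first components of finitely many triples in its centroid sum to the identity, then one of these components is nonsingular.*

*Proof.* For two triples $(\mathbf F_n)$ and $(\mathbf G_n)$ in the centroid,

$$\mathcal D(\mathbf F_1\mathbf G_1\boldsymbol\xi,\boldsymbol\eta,\boldsymbol\zeta)=\mathcal D(\boldsymbol\xi,\mathbf F_2\boldsymbol\eta,\mathbf G_3\boldsymbol\zeta)=\mathcal D(\mathbf G_1\mathbf F_1\boldsymbol\xi,\boldsymbol\eta,\boldsymbol\zeta).$$

Since $\mathcal D$ is full, $\mathbf F_1$ and $\mathbf G_1$ commute. A sum of commuting nilpotent matrices is nilpotent, so in one of the given triples $\mathbf F_1$ is not nilpotent.

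The triple $(\mathbf F_1^q,\mathbf F_2^q,\mathbf F_3^q)$ is also in the centroid. For large $q$, each of the three spaces is the direct sum of the kernel and the image of $\mathbf F_n^q$. The form $\mathcal D$ vanishes when one argument lies in a kernel and another in an image. If $\mathbf F_1$ were singular, this would block-diagonalize $\mathcal D$ with two nonzero blocks. ∎

The next lemma explains the role of the defect.

LEMMA 3.2. *Let $\mathsf H\subseteq\mathbb K^I$ be a subspace of dimension at most $LR-r_{\mathbf A}$, and let $\prec$ be a total order on $\{1,\dots,R\}$. Call $r$ a* pivot *if*

$$\operatorname{span}(\mathbf A_r)\cap\Big(\mathsf H+\sum_{j\prec r}\operatorname{span}(\mathbf A_j)\Big)\ne\{\mathbf 0\}.$$

(i) *There are at most $\delta_{\mathbf A}$ pivots.*

(ii) *If $r$ is not a pivot, there is a vector $\mathbf x\perp\mathsf H$ with $\mathbf x_r$ arbitrarily prescribed and $\mathbf x_j=\mathbf 0$ for all $j\prec r$.*

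(iii) *The space of vectors $\mathbf x\perp\mathsf H$ is spanned by vectors for which at most $\delta_{\mathbf A}+1$ of the $\mathbf x_j$ are nonzero.*

*Proof.* Let $\mathsf S_i$ be spanned by the first $i$ submatrices in the given order. For $i\le k'_{\mathbf A}$,

$$\dim(\mathsf H\cap\mathsf S_i)=\dim\mathsf H+iL-\dim(\mathsf H+\mathsf S_i).$$

This number never decreases, and it increases at each pivot. Hence the first $k'_{\mathbf A}$ positions contain at most $\dim\mathsf H$ pivots. Only $R-k'_{\mathbf A}$ positions remain, which proves (i).

Part (ii) is immediate from the definition. By (ii) and triangular elimination, the $\mathbf x_r$ can be prescribed simultaneously at all nonpivots. Every $\mathbf x\perp\mathsf H$ is therefore a sum of vectors that are $\perp\mathsf H$ and are nonzero at no more than one nonpivot. This gives (iii). ∎

The third lemma shows that a single linear relation, in a single mode, is enough to make a direct sum indecomposable.

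LEMMA 3.3. *Let $\mathcal P=\operatorname{blockdiag}(\mathcal P_1,\dots,\mathcal P_q)$, with $q\ge3$ indecomposable blocks. Let $\mathbf Q$ have full row rank and a kernel spanned by the all-ones vector $\mathbf p$. Then $\mathcal D=\mathcal P\bullet_3\mathbf Q$ is full and indecomposable.*

*Proof.* We pad the blocks with zeros and write $\mathcal P=\sum_l\mathcal P_l$ and, correspondingly, $\mathbf p=\sum_l\mathbf p_l$.

Fullness in mode 3 is clear. If $\mathcal D\bullet_1\mathbf x^T$ vanishes, the block-diagonal matrix $\mathcal P\bullet_1\mathbf x^T$ has the form $\mathbf b\mathbf p^T$. Its off-diagonal blocks force $\mathbf b=\mathbf 0$, and so $\mathbf x=\mathbf 0$. Mode 2 is analogous.

Suppose that $\mathcal D=\mathcal D'+\mathcal D''$ is a splitting. Let $\mathbf F$ and $\mathbf G$ project onto the mode-1 and mode-2 spaces of $\mathcal D'$ along those of $\mathcal D''$. Then $\mathcal D\bullet_1\mathbf F=\mathcal D\bullet_2\mathbf G=\mathcal D'$. Hence $\mathcal P\bullet_1\mathbf F-\mathcal P\bullet_2\mathbf G=\mathbf E\circ\mathbf p$ for some matrix $\mathbf E$. Taking the $l$th block in mode 3 gives

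$$\mathcal P_l\bullet_1\mathbf F-\mathcal P_l\bullet_2\mathbf G=\mathbf E\circ\mathbf p_l.$$

Thus block $(i,j)$ of $\mathbf E$ vanishes whenever $i,j\ne l$. Since $q\ge3$, we have $\mathbf E=\mathbf 0$.

Put $\mathcal P_l'=\mathcal P_l\bullet_1\mathbf F=\mathcal P_l\bullet_2\mathbf G$ and $\mathcal P_l''=\mathcal P_l-\mathcal P_l'$. Both are supported on the $l$th diagonal block. Their mode-1 spaces intersect trivially, and so do their mode-2 spaces. The matrix $\mathbf Q$ is injective on the $l$th block and maps their mode-3 spaces into those of $\mathcal D'$ and $\mathcal D''$, respectively. So these intersect trivially as well. By indecomposability, $\mathcal P_l$ equals $\mathcal P_l'$ or $\mathcal P_l''$.

The set $S$ of indices of the first kind is nonempty and proper. The nonzero vector $\mathbf Q\sum_{l\in S}\mathbf p_l=-\mathbf Q\sum_{l\notin S}\mathbf p_l$ then lies in the mode-3 spaces of both $\mathcal D'$ and $\mathcal D''$, a contradiction. ∎

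Finally, we quote the existence of bipartite Ramanujan multigraphs.

LEMMA 3.4 (Marcus, Spielman, and Srivastava [11]). *For all $n\ge1$ and $d\ge3$ there is a sum $\mathbf W$ of $d$ permutation matrices of order $n$ such that $\|\mathbf W-\frac dn\mathbf 1\mathbf 1^T\|_2\le2\sqrt{d-1}$.*

## 4. Uniqueness

In the following two lemmas we assume that $R\ge2$, that the cores are indecomposable, and that (1.3) holds. We also fix an alternative decomposition (2.1). A factor matrix with k′-rank below $R$ has positive nullity, so (1.3) implies (1.2). In particular, every k′-rank is at least 2, and any two of them sum to at least $R+2$.

The idea is to rescale the terms of (2.1) and observe the effect on the terms of (1.1). For $\boldsymbol\lambda\in\mathbb K^R$, call $\mathbf x'$ a *$\boldsymbol\lambda$-partner* of $\mathbf x$ if

$$\bar{\mathbf x}'_s=\lambda_s\bar{\mathbf x}_s,\qquad 1\le s\le R.$$

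With $\boldsymbol\Lambda=\operatorname{blockdiag}(\lambda_1\mathbf I,\dots,\lambda_R\mathbf I)$, a partner exists exactly when $\boldsymbol\Lambda\bar{\mathbf A}^T\mathbf x\perp\ker\bar{\mathbf A}$. This is the condition

$$\mathbf x\perp\mathsf H_{\mathbf A}(\boldsymbol\lambda):=\bar{\mathbf A}\boldsymbol\Lambda\,(\ker\bar{\mathbf A}).$$

Partners in modes 2 and 3, and the subspaces $\mathsf H_{\mathbf B}(\boldsymbol\lambda)$ and $\mathsf H_{\mathbf C}(\boldsymbol\lambda)$, are defined likewise.

LEMMA 4.1. *For every $\boldsymbol\lambda$ we have $\dim\mathsf H_{\mathbf A}(\boldsymbol\lambda)\le LR-r_{\mathbf A}$. If $\mathbf x'$ and $\mathbf y'$ are $\boldsymbol\lambda$-partners of $\mathbf x$ and $\mathbf y$, then*

$$\mathcal D_r(\mathbf x'_r,\mathbf y_r,\cdot)=\mathcal D_r(\mathbf x_r,\mathbf y'_r,\cdot),\qquad1\le r\le R. \tag{4.1}$$

*The same statements hold after any permutation of the modes.*

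*Proof.* Suppose that $\bar{\mathbf A}^T\mathbf x=\mathbf 0$, so that $\mathcal T(\mathbf x,\cdot,\cdot)$ vanishes. Fix $r$. Since $k'_{\mathbf B}+k'_{\mathbf C}\ge R+1$, we can prescribe $\mathbf y_r$ and $\mathbf z_r$ while making $\mathbf y_j$ or $\mathbf z_j$ zero for each $j\ne r$. Hence $\mathcal D_r(\mathbf x_r,\cdot,\cdot)$ vanishes, and $\mathbf x_r=\mathbf 0$.

This proves $\ker\bar{\mathbf A}^T\subseteq\ker\mathbf A^T$. Thus $r_{\bar{\mathbf A}}\ge r_{\mathbf A}$, which gives the dimension bound. It also shows that $\mathbf x'_r$ does not depend on the choice of partner and is a linear function of $\mathbf x\perp\mathsf H_{\mathbf A}(\boldsymbol\lambda)$.

Let $\boldsymbol\beta_r\in\mathbb K^N$ be the difference of the two sides of (4.1). From (2.1) we have $\mathcal T(\mathbf x',\mathbf y,\cdot)=\mathcal T(\mathbf x,\mathbf y',\cdot)$, that is,

$$\sum_r\mathbf C_r\boldsymbol\beta_r=\mathbf 0. \tag{4.2}$$

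If $k'_{\mathbf C}=R$, we are done. Otherwise $\delta_{\mathbf C}\ge R-k'_{\mathbf C}+1$, and (1.3) gives $\delta_{\mathbf A}+\delta_{\mathbf B}+2\le k'_{\mathbf C}$. Each $\boldsymbol\beta_r$ is bilinear in $(\mathbf x,\mathbf y)$, so it suffices to treat the spanning vectors of Lemma 3.2(iii). Now $\boldsymbol\beta_r=\mathbf 0$ whenever both $\mathbf x_r$ and $\mathbf y_r$ vanish. For the spanning vectors, (4.2) therefore involves at most $\delta_{\mathbf A}+\delta_{\mathbf B}+2$ nonzero $\boldsymbol\beta_r$. By the definition of $k'_{\mathbf C}$, all of them vanish. ∎

We now show that the two decompositions have one subspace in common.

LEMMA 4.2. *There are indices $r,s$ such that $\operatorname{span}(\mathbf A_r)=\operatorname{span}(\bar{\mathbf A}_s)$.*

*Proof.* (i) *Choice of $r$.* For each index set $S$, the dimension of $\mathsf H_{\mathbf A}(\boldsymbol\lambda)+\sum_{j\in S}\operatorname{span}(\mathbf A_j)$ is the rank of a matrix that depends polynomially on $\boldsymbol\lambda$. All these dimensions, in all three modes, are constant on a nonempty Zariski open set $\Omega\subseteq\mathbb K^R$. The following notions therefore do not depend on $\boldsymbol\lambda\in\Omega$.

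Call $j$ *$\mathbf B$-blocked* if $\operatorname{span}(\mathbf B_j)$ meets $\mathsf H_{\mathbf B}(\boldsymbol\lambda)$ nontrivially, and likewise for $\mathbf C$. If $j$ is not $\mathbf B$-blocked, then $\mathbf y_j$ takes every value as $\mathbf y$ ranges over the vectors that have a $\boldsymbol\lambda$-partner.

We use a different order in each mode.

- In mode 1, take any order.
- In mode 2, list the $\mathbf B$-blocked indices first and then the others in increasing order.
- In mode 3, list the $\mathbf C$-blocked indices first and then the others in decreasing order.

By Lemma 3.2(i) and (1.3), some index $r$ is a pivot in none of the three modes. In particular, $r$ is not blocked.

(ii) *Choice of $s$.* Let $\boldsymbol\lambda\in\Omega$. On vectors that have $\boldsymbol\lambda$-partners, $\mathbf x_r$, $\mathbf y_r$, and $\mathbf z_r$ take all values. If $\mathbf x_r=\mathbf 0$, then (4.1) and the fullness of $\mathcal D_r$ give $\mathbf x'_r=\mathbf 0$. The other modes are analogous. Hence there are matrices such that

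$$\mathbf x'_r=\mathbf F_1(\boldsymbol\lambda)\mathbf x_r,\qquad \mathbf y'_r=\mathbf F_2(\boldsymbol\lambda)\mathbf y_r,\qquad \mathbf z'_r=\mathbf F_3(\boldsymbol\lambda)\mathbf z_r.$$

By Lemma 4.1 they form a triple in the centroid of $\mathcal D_r$.

Let $\boldsymbol\lambda^{(s)}$ be obtained by adding 1 to the first $s$ entries of $\boldsymbol\lambda$. Choose $\boldsymbol\lambda$ such that $\boldsymbol\lambda^{(0)},\dots,\boldsymbol\lambda^{(R)}$ all lie in $\Omega$. If $\mathbf x'$ is a $\boldsymbol\lambda^{(0)}$-partner of $\mathbf x$, then $\mathbf x'+\mathbf x$ is a $\boldsymbol\lambda^{(R)}$-partner. Consequently,

$$\sum_{s=1}^R\big[\mathbf F_1(\boldsymbol\lambda^{(s)})-\mathbf F_1(\boldsymbol\lambda^{(s-1)})\big]=\mathbf I.$$

By Lemma 3.1, one of the summands is nonsingular. Fix its index $s$, and put $\boldsymbol\mu=\boldsymbol\lambda^{(s)}$, $\boldsymbol\nu=\boldsymbol\lambda^{(s-1)}$, and $\mathbf E=\mathbf F_1(\boldsymbol\mu)-\mathbf F_1(\boldsymbol\nu)$.

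(iii) *Isolation of the two terms.* Take any $\boldsymbol\eta\in\mathbb K^M$ and $\boldsymbol\zeta\in\mathbb K^N$. Lemma 3.2(ii) provides

- a vector $\mathbf y$ with a $\boldsymbol\mu$-partner $\mathbf y'$, such that $\mathbf y_r=\boldsymbol\eta$, and $\mathbf y_j=\mathbf 0$ if $j<r$ or $j$ is $\mathbf B$-blocked;
- a vector $\mathbf z$ with a $\boldsymbol\nu$-partner $\mathbf z'$, such that $\mathbf z_r=\boldsymbol\zeta$, and $\mathbf z_j=\mathbf 0$ if $j>r$ or $j$ is $\mathbf C$-blocked.

For arbitrary $\mathbf x$, evaluate $\mathcal T(\mathbf x,\mathbf y',\mathbf z)-\mathcal T(\mathbf x,\mathbf y,\mathbf z')$ in both decompositions. Since $\boldsymbol\mu-\boldsymbol\nu$ is the $s$th unit vector,

$$\bar{\mathcal D}_s(\bar{\mathbf x}_s,\bar{\mathbf y}_s,\bar{\mathbf z}_s)=\sum_j\big[\mathcal D_j(\mathbf x_j,\mathbf y'_j,\mathbf z_j)-\mathcal D_j(\mathbf x_j,\mathbf y_j,\mathbf z'_j)\big]. \tag{4.3}$$

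Consider $j<r$, so that $\mathbf y_j=\mathbf 0$. If $j$ is $\mathbf C$-blocked, then also $\mathbf z_j=\mathbf 0$, and the $j$th summand vanishes. If it is not, there is a vector $\mathbf w$ that has a $\boldsymbol\mu$-partner $\mathbf w'$ and satisfies $\mathbf C_j^T\mathbf w=\mathbf z_j$. Lemma 4.1 then gives

$$\mathcal D_j(\cdot,\mathbf y'_j,\mathbf z_j)=\mathcal D_j(\cdot,\mathbf y_j,\mathbf C_j^T\mathbf w')=\mathbf 0,$$

and the summand vanishes again. The case $j>r$ follows by exchanging modes 2 and 3 and using $\boldsymbol\nu$. Thus (4.3) reduces to

$$\bar{\mathcal D}_s(\bar{\mathbf x}_s,\bar{\mathbf y}_s,\bar{\mathbf z}_s)=\mathcal D_r(\mathbf E\mathbf x_r,\boldsymbol\eta,\boldsymbol\zeta).$$

Since $\boldsymbol\eta,\boldsymbol\zeta$ are arbitrary and $\mathbf E$ is nonsingular, $\bar{\mathbf x}_s=\mathbf 0$ implies $\mathbf x_r=\mathbf 0$. Hence $\operatorname{span}(\mathbf A_r)\subseteq\operatorname{span}(\bar{\mathbf A}_s)$, and equality follows by comparing dimensions. ∎

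THEOREM 4.3. *Let* (1.1) *be a decomposition in $R$ indecomposable rank-$(L,M,N)$ terms. If $\delta_{\mathbf A}+\delta_{\mathbf B}+\delta_{\mathbf C}<R$, then it is essentially unique. In particular, it is essentially unique if*

$$(L+1)(R-k'_{\mathbf A})+(M+1)(R-k'_{\mathbf B})+(N+1)(R-k'_{\mathbf C})<R. \tag{4.4}$$

*Proof.* Condition (4.4) implies (1.3) because $r_{\mathbf A}\ge Lk'_{\mathbf A}$, and likewise in the other modes. We prove the first statement by induction on $R$. The case $R=1$ is trivial.

Let $R\ge2$, and permute the modes so that $\delta_{\mathbf A}$ is the smallest defect. Given (2.1), Lemma 4.2 allows us to renumber the terms so that $\operatorname{span}(\mathbf A_R)=\operatorname{span}(\bar{\mathbf A}_R)$. Let $\boldsymbol\Pi$ be a matrix with this subspace as its kernel. Then $\mathcal T\bullet_1\boldsymbol\Pi$ inherits two decompositions in $R-1$ terms.

The matrix $[\boldsymbol\Pi\mathbf A_1\ \dots\ \boldsymbol\Pi\mathbf A_{R-1}]$ has rank $r_{\mathbf A}-L$ and k′-rank at least $k'_{\mathbf A}-1\ge1$. Its defect is thus at most $\delta_{\mathbf A}$. Deleting $\mathbf B_R$ does not raise the nullity of $\mathbf B$, and it leaves a k′-rank of at least $\min(k'_{\mathbf B},R-1)$. So a zero defect remains zero, and a positive defect decreases. The same holds for $\mathbf C$. By the choice of the first mode, either all defects are zero or their sum decreases. In both cases the induction hypothesis applies.

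After renumbering, we obtain $\bar{\mathcal T}_j\bullet_1\boldsymbol\Pi=\mathcal T_j\bullet_1\boldsymbol\Pi$ for $j<R$. These tensors are rank-$(L,M,N)$. Hence $\operatorname{span}(\bar{\mathbf B}_j)=\operatorname{span}(\mathbf B_j)$ and $\operatorname{span}(\bar{\mathbf C}_j)=\operatorname{span}(\mathbf C_j)$. The difference $\mathcal E_j=\mathcal T_j-\bar{\mathcal T}_j$ has its mode-2 and mode-3 spaces inside these subspaces, and

$$\bar{\mathcal T}_R=\mathcal T_R+\sum_{j<R}\mathcal E_j.$$

Suppose that some $\mathcal E_j$ is nonzero. Divide the indices other than $j,R$ into sets $S_2,S_3$ with $|S_2|\le k'_{\mathbf B}-2$ and $|S_3|\le k'_{\mathbf C}-2$. Factor out $\sum_{i\in S_2}\operatorname{span}(\mathbf B_i)$ in mode 2 and $\sum_{i\in S_3}\operatorname{span}(\mathbf C_i)$ in mode 3. Only $\mathcal T_R+\mathcal E_j$ survives on the right. The columns of $[\mathbf B_j\ \mathbf B_R]$ remain independent, as do those of $[\mathbf C_j\ \mathbf C_R]$. The surviving tensor therefore has mode-2 rank greater than $M$, which is impossible for an image of $\bar{\mathcal T}_R$. Hence all $\mathcal E_j$ vanish, and the two decompositions have the same terms. ∎

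## 5. Nonuniqueness

Both constructions assemble the terms from smaller tensors. A *piece* is a tensor $\mathcal P\bullet_1\mathbf X\bullet_2\mathbf Y\bullet_3\mathbf Z$, in which $\mathcal P$ is block-diagonal with one or more indecomposable blocks. We call the columns of $\mathbf X,\mathbf Y,\mathbf Z$ the *generators* of the piece in modes 1, 2, 3.

Lemma 3.3 will be used in the following form. A sum of at least three pieces is an indecomposable term if its generators are independent in modes 1 and 2, and if the only relation among its mode-3 generators is that they sum to zero.

### 5.1. Defects summing to $R$

THEOREM 5.1. *Let $R\ge3$. Let $(L_0,M_0,N_0)$ be $(0,0,0)$ or the size of a full tensor, and put*

$$(L,M,N)=(R+L_0,\ R+M_0,\ R-1+N_0).$$

*There is a tensor with two essentially different decompositions in $R$ indecomposable rank-$(L,M,N)$ terms. In both of them,*

$$k'_{\mathbf A}=k'_{\mathbf B}=R,\qquad k'_{\mathbf C}=R-1,\qquad \delta_{\mathbf A}+\delta_{\mathbf B}+\delta_{\mathbf C}=R.$$

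*Proof.* Take rank-1 pieces $\mathbf a_{rs}\circ\mathbf b_{rs}\circ\mathbf c_{rs}$, $1\le r,s\le R$, and pieces $\mathcal Z_1,\dots,\mathcal Z_R$ of size $L_0\times M_0\times N_0$. The latter are omitted if this size is zero. Let $\mathbf p_r$ be the sum of the mode-3 generators of $\mathcal Z_r$.

In modes 1 and 2 take all generators independent. In mode 3, start with independent generators and factor out the vectors

$$\mathbf u_r=\mathbf p_r+\sum_s\mathbf c_{rs},\qquad \mathbf v_s=\mathbf p_s+\sum_r\mathbf c_{rs}.$$

Grouping the pieces by rows and by columns gives

$$\mathcal T_r=\mathcal Z_r+\sum_s\mathbf a_{rs}\circ\mathbf b_{rs}\circ\mathbf c_{rs},\qquad \bar{\mathcal T}_s=\mathcal Z_s+\sum_r\mathbf a_{rs}\circ\mathbf b_{rs}\circ\mathbf c_{rs}.$$

The two families have the same sum and different mode-1 spaces.

In a combination $\sum_r\alpha_r\mathbf u_r-\sum_s\beta_s\mathbf v_s$, the coefficient of $\mathbf c_{rs}$ is $\alpha_r-\beta_s$. Hence $\sum_r\mathbf u_r=\sum_s\mathbf v_s$ is the only dependency among the $2R$ relations. Moreover, if a combination avoids the generators of one term $\mathcal T_r$, then all $\beta_s$ are equal, and it is a combination of the $\mathbf u_j$, $j\ne r$.

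The generators of any $R-1$ terms thus satisfy only the relations $\mathbf u_j$ of those terms. By Lemma 3.3 each $\mathcal T_r$ is an indecomposable rank-$(L,M,N)$ term, and $k'_{\mathbf C}\ge R-1$. Finally,

$$r_{\mathbf C}=R(N+1)-(2R-1)=NR-(R-1).$$

So $k'_{\mathbf C}=R-1$ and $\delta_{\mathbf C}=R$, while $\delta_{\mathbf A}=\delta_{\mathbf B}=0$. The argument for the columns is the same. ∎

*Remark 1.* For $(L_0,M_0,N_0)=(0,0,0)$ the left side of (4.4) equals $R$, so that inequality is sharp too. The smallest instance is a $9\times9\times4$ tensor with three rank-$(3,3,2)$ terms. The choice $(2,2,3)$ gives cubic blocks. The choice $(a,a,a^2)$ with $(a-1)^2>R$ gives $N>L+M-2$, and then every hypothesis of [3, Theorem 5.5] holds except genericity.

### 5.2. Blocks of fixed size

In Theorem 5.1 each competing term contains a linear relation that involves all the original terms. This is possible only because the blocks grow with $R$. When the block size is fixed, a long relation has to be shared among many competing terms. We achieve this with the tensor

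$$\mathcal G=\sum_{i,j=1}^m\big(\mathbf a_{ij}\circ\mathbf b_i\circ\mathbf c_j+\mathbf a_j\circ\mathbf b_{ij}\circ\mathbf c_i+\mathbf a_i\circ\mathbf b_j\circ\mathbf c_{ij}\big). \tag{5.1}$$

In each mode it has $m$ *inner* generators, with one index, and $m^2$ *outer* generators, with two. It depends linearly on the outer generators taken together. It can therefore be divided between two terms at the cost of repeating only the inner ones.

LEMMA 5.2. *If the generators form a basis in each mode, then $\mathcal G$ is indecomposable.*

*Proof.* Every generator occurs as a mode-$n$ vector, so $\mathcal G$ is full. Suppose that $\mathcal G=\mathcal G'+\mathcal G''$ is a splitting. The rank of a slice of $\mathcal G$ is the sum of the ranks of the corresponding slices of $\mathcal G'$ and $\mathcal G''$. So a rank-1 slice belongs entirely to one of the two.

All the matrices $\mathbf b_i\mathbf c_j^T$ and $\mathbf a_j\mathbf c_i^T$ are slices. Hence all inner generators lie in the spaces of the same summand, say $\mathcal G'$. Projecting along these spaces in all three modes annihilates every product in (5.1), yet leaves $\mathcal G''$. This is a contradiction. ∎

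THEOREM 5.3. *Let $m\ge6$ and $d\ge32$ be integers, and put*

$$t=m(m-5),\qquad w=td+5m(m+1).$$

*For every $L\ge w+m$ and every positive multiple $R$ of $2t$, there is a decomposition in $R$ indecomposable rank-$(L,L,L)$ terms with*

$$k'_{\mathbf A},\,k'_{\mathbf B},\,k'_{\mathbf C}\ \ge\ R-\Big\lceil\frac{16R}{d}\Big\rceil, \tag{5.2}$$

$$3LR-r_{\mathbf A}-r_{\mathbf B}-r_{\mathbf C}=\Big(1+\frac{15}{m-5}\Big)R, \tag{5.3}$$

*whose sum has an essentially different decomposition in $R$ rank-$(L,L,L)$ terms.*

*Proof.* Put $h=R/t$, and call the indices $1,\dots,h$ *hubs*.

(i) *The pieces.* We use four kinds of pieces.

| Kind | Size | Number in $\mathcal T_r$, $r$ a hub | Number in any other $\mathcal T_r$ |
|---|---|---|---|
| unit | $1\times1\times1$ | $td-2(t-1)$ | $w-2(t-1)$ |
| pair | $2\times2\times1$ | $t-1$ | $t-1$ |
| link | $m+m^2$ in each mode | $5$ | $0$ |
| ballast | $(L-w)\times(L-w)\times(L-w+t)$ | $1$ | $1$ |

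A pair has the identity matrix as its core, and a link is a copy of (5.1). For the ballast we take any full tensor of the stated size, in block-diagonal form with indecomposable blocks. One exists because $L-w\ge m$ implies $L-w+t\le(L-w)^2$.

Every $\mathcal T_r$ has $L$ generators in modes 1 and 2, and $L+1$ in mode 3. It contains at least $d$ units. In each $\mathcal T_r$ we *mark* the mode-3 generator of one pair.

(ii) *Two graphs.* Apply Lemma 3.4 with order $h/2$ and degree 10. This gives a 10-regular bipartite multigraph $\Gamma$ on the hubs whose second largest eigenvalue is at most 6. Assign the edges of five of its perfect matchings to their left endpoints, and the remaining edges to their right endpoints. Identify the five edges assigned to hub $r$ with the five links of $\mathcal T_r$.

Next, let $\mathbf W$ be given by Lemma 3.4 with order $R$ and degree $d$. Fix a $t$-to-one map $\pi$ from $\{1,\dots,R\}$ onto the hubs. For all $r,i$, we *send* $(\mathbf W)_{ri}$ units of $\mathcal T_r$ to hub $\pi(i)$, using no unit twice. Every term sends $d$ units, and every hub receives $td$.

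(iii) *The generators.* Put $u=5m^2-5m$ in modes 1 and 2, and $u=4m^2$ in mode 3. In each mode, take a vector space whose basis consists of

- all generators that are neither outer nor marked, and
- $u$ additional *spare* vectors for each hub.

Let $\mathsf U_s$ be spanned by the spare vectors of hub $s$ and the generators of the units sent to $s$. Thus $\dim\mathsf U_s=u+td$.

For a link with endpoints $s,s'$, define each outer generator as

$$\mathbf g=\mathbf g^{(s)}+\mathbf g^{(s')},\qquad\mathbf g^{(s)}\in\mathsf U_s,\quad\mathbf g^{(s')}\in\mathsf U_{s'}.$$

We choose all these *halves* generically. Below we impose finitely many conditions of maximal rank on them, so it suffices to verify each condition for one particular choice.

Finally, define the marked generator of $\mathcal T_r$ as minus the sum of its other mode-3 generators. Let $\mathbf A_r,\mathbf B_r,\mathbf C_r$ consist of the unmarked generators of $\mathcal T_r$. Each has $L$ columns.

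(iv) *The ranks.* The columns of a factor matrix include all basis vectors other than the spare ones. The five links of a hub have $5m^2\ge u$ outer generators, and these can be chosen to run through the spare vectors of that hub. Generically, the columns therefore span the whole space, which has dimension $LR-(5m^2-u)h$. The three nullities are $5mh$, $5mh$, and $m^2h$. Their sum is (5.3).

(v) *The k′-ranks.* Fix a mode and a set $P$ of $\lceil16R/d\rceil$ terms. We must show that the columns belonging to the other terms are independent. Call a basis vector of $\mathsf U_s$ *free* if it is spare or belongs to a unit sent by a term in $P$.

Suppose that the outer generators can be matched to distinct free vectors, each located at an endpoint of the link concerned. Setting each outer generator equal to its match turns the columns in question into distinct basis vectors. It is therefore enough to find such a matching.

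For a set $S$ of hubs, let $e(S)$ count the edges of $\Gamma$ inside $S$, and let $f(S)$ count the units sent from $P$ to $S$. By Hall's theorem, a matching exists if

$$m^2e(S)\le4m^2|S|+f(S)\qquad\text{for all }S. \tag{5.4}$$

Put $\sigma=|S|/h$. The eigenvalue bound for $\Gamma$ gives $2e(S)\le10\sigma|S|+6(1-\sigma)|S|$, that is,

$$e(S)\le(3+2\sigma)|S|.$$

This proves (5.4) when $\sigma\le\frac12$. When $\sigma>\frac12$, it remains to show that $f(S)\ge m^2|S|$. Let $\mathbf v$ be the indicator vector of $\pi^{-1}(S)$, so that $\|\mathbf v-\sigma\mathbf 1\|^2=\sigma(1-\sigma)R\le\sigma^2R$. With $\mathbf 1_P$ the indicator vector of $P$ and $\kappa=d|P|/R\ge16$, Lemma 3.4 yields

$$f(S)=\mathbf 1_P^T\mathbf W\mathbf v\ \ge\ d|P|\sigma-2\sqrt{d|P|}\,\sigma\sqrt R\ =\ \sigma R(\kappa-2\sqrt\kappa)\ \ge\ 8t|S|\ \ge\ m^2|S|.$$

This proves (5.2). In particular, the k′-ranks are at least $R/2\ge2$. Each $\mathbf A_r,\mathbf B_r,\mathbf C_r$ thus has full column rank. By Lemmas 3.3 and 5.2, every $\mathcal T_r$ is an indecomposable rank-$(L,L,L)$ term.

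(vi) *The alternative decomposition.* A link with endpoints $s,s'$ is a sum $\mathcal G^{(s)}+\mathcal G^{(s')}$, in which $\mathcal G^{(s)}$ is obtained by replacing each outer generator $\mathbf g$ by $\mathbf g^{(s)}$. Define the new terms as follows.

- If $s$ is a hub, $\bar{\mathcal T}_s$ is the sum of the ballast of $\mathcal T_s$, the $td$ units sent to $s$, and the tensors $\mathcal G^{(s)}$ of the ten links incident with $s$.
- Otherwise, $\bar{\mathcal T}_s$ is the sum of the ballast of $\mathcal T_s$, $t$ pairs, and $w-2t$ unsent units.

There are $R(t-1)=(R-h)t$ pairs. The number of unsent units is

$$R(w-2t+2)-5m(m+1)h-Rd=(R-h)(w-2t).$$

So the pairs and unsent units can be distributed in such a way that each is used exactly once. Then $\sum_s\bar{\mathcal T}_s=\sum_r\mathcal T_r$.

(vii) *The mode-$n$ ranks of the new terms.* Suppose first that $s$ is not a hub. Then $\bar{\mathcal T}_s$ has $L$ generators in each mode. They are distinct basis vectors, except for the marked ones. If all halves are zero, the marked generator of $\mathcal T_r$ has a nonzero coordinate at a unit sent by $\mathcal T_r$, whereas the other generators of $\bar{\mathcal T}_s$ vanish there. Hence the generators are generically independent, and $\bar{\mathcal T}_s$ is rank-$(L,L,L)$.

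Now let $s$ be a hub. Each mode-$n$ space of $\bar{\mathcal T}_s$ is contained in the span of $\mathsf U_s$, of $10m$ inner generators, and of the ballast generators. This span has dimension

$$(5m^2-5m+td)+10m+(L-w)=L$$

in modes 1 and 2, and

$$(4m^2+td)+10m+(L-w+t)=L$$

in mode 3. To see that the inclusion is an equality, consider the mode-1 vectors of $\bar{\mathcal T}_s$ in the chosen bases.

- The ballast and the received units supply the span of their own generators.
- Position $(\mathbf b_i,\mathbf c_j)$ of a link supplies $\mathbf a_{ij}^{(s)}$. These $10m^2\ge u$ generic vectors, together with the unit generators, span $\mathsf U_s$.
- Position $(\mathbf e,\mathbf c_1)$ of a link, with $\mathbf e$ a mode-2 basis vector of $\mathsf U_s$, supplies $\sum_j(\mathbf e^T\mathbf b_{1j}^{(s)})\,\mathbf a_j$. The $m$ vectors $\mathbf b_{1j}^{(s)}$ are independent, so these combinations span all the $\mathbf a_j$.

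The other modes follow by the cyclic symmetry of (5.1). Thus $\bar{\mathcal T}_s$ is rank-$(L,L,L)$.

Finally, the mode-1 spaces of the new terms at two adjacent hubs share the inner generators of a link. No two original terms have intersecting mode-1 spaces, since $k'_{\mathbf A}\ge2$. The decompositions are therefore essentially different. ∎

To compare this with (1.2), let $c(L)$ be the infimum of the numbers $c$ with the following property: for all sufficiently large $R$, every decomposition in $R$ indecomposable rank-$(L,L,L)$ terms with $k'_{\mathbf A}+k'_{\mathbf B}+k'_{\mathbf C}\ge cR$ is essentially unique. By [9, 4], $c(1)=2$.

COROLLARY 5.4. (i) *For every $\varepsilon>0$ and every sufficiently large $L$, there are infinitely many $R$ for which some decomposition in $R$ indecomposable rank-$(L,L,L)$ terms satisfies $\delta_{\mathbf A}+\delta_{\mathbf B}+\delta_{\mathbf C}\le(1+\varepsilon)R$ and is not essentially unique.*

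(ii) *For every $L\ge600$,*

$$3-\frac{480}{L}\ \le\ c(L)\ \le\ 3-\frac1{L+1}.$$

*Proof.* In Theorem 5.3 the defects sum to at most $\big(1+\frac{15}{m-5}+\frac{48}{d}\big)R+3$. Taking $m$ and $d$ large gives (i).

The upper bound in (ii) follows from (4.4). For the lower bound, take $m=6$ and $d=\lfloor L/6\rfloor-36$. Then $w+m=6d+216\le L$ and $d\ge L/10$. For every multiple $R$ of 12, Theorem 5.3 gives a nonunique decomposition whose k′-ranks sum to at least $(3-480/L)R-3$. ∎

*Example 1.* Take $m=6$, $d=64$, and $L=600$. For every multiple $R$ of 12 we obtain a nonunique decomposition in indecomposable terms with all three k′-ranks at least $3R/4$. Their sum exceeds the right side of (1.2) by at least $R/4-2$.

## 6. Discussion and future research

Genericity in [3, Theorem 5.5] does more than prevent the cores from splitting. By Lemma 3.3, an indecomposable core may be held together by a single linear relation, however large it is. A competitor can then break all $R$ cores at a cost of $R$ dimensions, and Theorem 5.3 shows how to recover these dimensions from the nullities of the factor matrices. Theorem 4.3 shows that no competitor can succeed while the defects sum to less than $R$.

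The competitor in Theorem 5.3 has k′-ranks equal to 1, and most of its terms are decomposable. It is of the "singular" kind set aside in [3, section 7]. In Theorem 5.1, by contrast, the two decompositions have equal k′-ranks and both have indecomposable cores.

Several questions remain open. We have found the order of $3-c(L)$ but not its leading constant, and we do not know the least $L$ for which $c(L)>2$. For rank-1 terms, (1.3) is more restrictive than Kruskal's condition. It would be interesting to know whether (4.4) can be relaxed to

$$L(R-k'_{\mathbf A})+M(R-k'_{\mathbf B})+N(R-k'_{\mathbf C})\le R-2,$$

which would contain Kruskal's theorem and is consistent with our examples. Terms of unequal sizes would also need a further argument, since the last step of Lemma 4.2 uses the equality of the sizes.
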